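# How Long a Walk Is Preferential Attachment? A Sharp Detection Threshold for Random Walk Models of Network Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The size-biased random walk model of Bloem-Reddy and Orbanz converges, as the walk length tends to infinity, to the preferential attachment model of Aiello, Chung and Lu. We determine how long the walks must be before the two models become indistinguishable on graphs with $T$ edges. For Poisson walk lengths and vertex probability $\alpha$, there is a sharp threshold at
$$\lambda^*_T=\frac{2}{27\log\frac{2-\alpha}{\alpha}}\cdot\frac{(\log T)^3}{\log\log T}.$$
Above it, no test asymptotically beats guessing, even if the entire history is observed. Below it, counting certain cut edges of the final, unlabeled graph gives a consistent test. The threshold is asymptotic to $\frac{4}{27}\log T$ times the relaxation time of the preferential attachment graph, which we also determine. Walks much longer than the mixing time therefore remain detectable. The result extends to mixed Poisson lengths. For negative binomial lengths of shape $r$, the threshold moves to $T^{1/r+o(1)}$.

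## 1. Introduction

We consider a testing problem for a single growing network. In the random walk model of [3], each step selects a vertex with probability proportional to its degree. That vertex is connected either to a new vertex or to the endpoint of a random walk of mean length $1+\lambda$. A long walk ends at an almost independent degree-biased vertex. For a fixed number of edges, the model hence converges as $\lambda\to\infty$ to the preferential attachment model $\mathbf{ACL}(\alpha)$ of [1]; see [3, Proposition 3.5].

This limit offers a local explanation for preferential attachment, but says nothing about how long the walks have to be in a large graph. We ask: *for which $\lambda$ can a graph with $T$ edges reveal that it was built by walks?* We consider two observers:

- One sees the entire history of the graph, and knows $\alpha$ and the candidate value of $\lambda$.
- The other sees only the final graph, without labels, and knows neither parameter.

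Both turn out to have the same threshold, including its leading constant.

*Background.* The argument in this paragraph is heuristic. In [3, Section 5.2], $\lambda$ is interpreted by comparing it to the mixing time of the graph. That comparison is appropriate for a single edge. A test, however, can search among $T$ edges for a few whose walks failed to mix.

Such walks occur in *traps*: trees with $n$ vertices, attached to the rest of the graph through a path of length $\ell$. Put $I=\log\frac{2-\alpha}{\alpha}$. A tree grows to size $n$ without acquiring a second connection with probability about $e^{-In}$. The path costs a further factor of about $n^{-\ell}$. The trap then holds a walk for $\lambda$ steps with probability about $e^{-\lambda/(2n\ell)}$. For $n$ of order $\log T$, the total cost is
$$\min_{n,\ell}\Bigl\{In+\ell\log\log T+\frac{\lambda}{2n\ell}\Bigr\}=3\Bigl(\frac{\lambda I\log\log T}{2}\Bigr)^{1/3},$$
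which equals $\log T$ at $\lambda=\lambda_T^*$. A walk that stays in a trap closes a cycle behind a cut edge, and preferential attachment almost never does so. The main work is to show that nothing else in the history carries more information.

*Article overview.* Section 2 defines the models, and Section 3 states the results:

- For Poisson lengths, detection has a sharp threshold at $\lambda_T^*$ (Theorem 3.2).
- For mixed Poisson lengths, detection is governed by a single expectation (Theorem 3.3). Over-dispersion can make the threshold polynomial in $T$ (Corollary 3.4).
- The relaxation time of the $\mathbf{ACL}$ graph is asymptotic to $(\log T)^2/(2I\log\log T)$ (Theorem 3.5).

Section 4 lists open questions. Proofs are given in Appendix A.

## 2. Random walk and preferential attachment models: Definition

Graphs may have loops and multiple edges. A loop contributes two to the degree, and loops and double edges count as cycles. Throughout, $\alpha\in(0,1)$ is fixed.

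> **Algorithm 1.** Let $G_1$ be a single edge joining two vertices. Generate $G_{t+1}$ from $G_t$ as follows.
> 1. Draw a vertex $V$ from $\pi(x):=\deg(x)/2t$.
> 2. With probability $\alpha$, attach a new vertex to $V$ (a **vertex step**).
> 3. Otherwise, connect $V$ to a vertex $V'$ (an **edge step**). Under $\mathbf{RW}_{\rm SB}(\alpha,P)$, this is the endpoint of a simple random walk on $G_t$ started at $V$, of independent length $K\sim P$. Under $\mathbf{ACL}(\alpha)$, it is an independent draw from $\pi$.

In both models, $V'$ has marginal law $\pi$. We write $\mathbf{RW}_{\rm SB}(\alpha,\lambda)$ if $K-1$ is Poisson with mean $\lambda$. More generally, for a nonnegative random variable $\Lambda$, we write $\mathbf{RW}_{\rm SB}(\alpha,\Lambda)$ if $K-1$ is Poisson with mean $\Lambda$, drawn afresh for each walk. The law of $\Lambda$ may depend on the final size $T$, but is the same in all steps.

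Let $W$ be the transition matrix of simple random walk on $G_t$. Define
$$Q_s:=e^{-s(\mathrm{Id}-W)}\qquad\text{and}\qquad \Delta_t(s):=\sum_x\pi(x)\,\|Q_s(x,\cdot)-\pi\|_{\rm TV}.$$
The function $\Delta_t$ is non-increasing. The **relaxation time** $t_{\rm rel}$ is the reciprocal of the smallest positive eigenvalue of $\mathrm{Id}-W$. We abbreviate
$$\gamma:=2-\alpha,\qquad I:=\log\frac{\gamma}{\alpha},\qquad \tau_t:=\frac{(\log t)^2}{2I\log\log t},\qquad \lambda_t^*:=\frac{4}{27}\,\tau_t\log t .$$
"With high probability" means with probability tending to one.

## 3. Detection and mixing

### 3.1. The threshold

Let $N_T$ be the number of edges of $G_T$ whose removal leaves two components that both contain a cycle. This statistic does not depend on labels, and can be computed in linear time by depth-first search.

**Proposition 3.1.** *Under $\mathbf{ACL}(\alpha)$, $\ \mathbb E[N_T]\le 1+(1-\alpha)^{-2}\log T$.*

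The test that rejects preferential attachment if $N_T>(\log T)^2$ thus has level tending to zero. It attains the detection threshold:

**Theorem 3.2** (Sharp threshold). *Let $(\lambda_T)$ be a nonnegative sequence.*

1. *If $\liminf\lambda_T/\lambda_T^*>1$, the total variation distance between the laws of $(G_1,\dots,G_T)$ under $\mathbf{RW}_{\rm SB}(\alpha,\lambda_T)$ and $\mathbf{ACL}(\alpha)$ tends to $0$.*
2. *If $\limsup\lambda_T/\lambda_T^*\le c<1$, then for every $\varepsilon>0$, with high probability under $\mathbf{RW}_{\rm SB}(\alpha,\lambda_T)$,*
$$N_T\ge T^{\,1-c^{1/3}-\varepsilon}.$$
*In particular, the distance between the two laws of the unlabeled graph $G_T$ tends to $1$.*

In case 1, the models can be coupled so that all $T$ edges agree with high probability. Every high-probability statement about $\mathbf{ACL}(\alpha)$ then also holds for the random walk model.

### 3.2. Over-dispersed walk lengths

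Theorem 3.2 is a special case of the following result.

**Theorem 3.3** (Mixed Poisson lengths). *Consider $\mathbf{RW}_{\rm SB}(\alpha,\Lambda_T)$, fix $\varepsilon>0$, and define*
$$D_T:=\mathbb E\Bigl[T^{\,1-(\Lambda_T/\lambda_T^*)^{1/3}}\Bigr].$$

1. *If $D_T\le T^{-\varepsilon}$ for all large $T$, the total variation distance between the law of $(G_1,\dots,G_T)$ and its law under $\mathbf{ACL}(\alpha)$ tends to $0$.*
2. *If $D_T\ge T^{\varepsilon}$ for all large $T$, then $N_T\ge T^{\varepsilon'}$ with high probability, for every $\varepsilon'<\varepsilon$.*

The negative binomial lengths proposed in [3, Section 3.1] correspond to gamma distributed $\Lambda_T$.

**Corollary 3.4.** *Let $K-1$ be negative binomial with fixed shape $r>0$ and mean $T^\beta$, where $\beta>0$. If $\beta<1/r$, the test based on $N_T$ is consistent. If $\beta>1/r$, the total variation distance of the history from that of $\mathbf{ACL}(\alpha)$ tends to $0$.*

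### 3.3. Mixing on the preferential attachment graph

Indistinguishability rests on the next theorem.

**Theorem 3.5** (Mixing). *Let $G_t$ be generated by $\mathbf{ACL}(\alpha)$.*

1. *We have $t_{\rm rel}/\tau_t\to1$ in probability. For every $\varepsilon>0$, there is a constant $C$ such that, with high probability,*
$$\max_x\|Q_s(x,\cdot)-\pi\|_{\rm TV}\le Ce^{-(1-\varepsilon)s/\tau_t}\qquad\text{for all }s\ge0 .$$
2. *For every $c>0$,*
$$\mathbb E[\Delta_t(c\lambda_t^*)]\le t^{-\min\{c^{1/3},\,5/4\}+o(1)} .$$

The mixing time from the worst starting vertex is hence of order $\tau_t$, and the detection threshold exceeds it by a factor of order $\log t$. The decay rate in part 1 would only suggest that $\lambda\approx\tau_T\log T$ suffices. The factor $4/27$ comes from part 2, and reflects the fact that the deepest traps are too rare to matter. Near the threshold, the informative traps have mean escape time about $\frac49\tau_T$.

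### 3.4. Related work

We know of no earlier quantitative version of [3, Proposition 3.5]. The closest results concern other models. Cannings and Jordan [5] show that attachment by walks of fixed length can differ markedly from preferential attachment. Engländer, Iacobelli, Pete and Ribeiro [6] couple a tree grown by a single walker to the Barabási–Albert tree, when insertions are separated by polynomially many steps. Our testing problem is analogous to detecting geometry in high-dimensional random geometric graphs [4].

If every new vertex brings at least two edges, preferential attachment graphs have constant conductance [9], and the walk has cutoff at a time of order $\log t$ [11]. Those graphs have no pendant trees. The $\mathbf{ACL}$ graph is closer to the Erdős–Rényi giant component, whose mixing time has order $(\log t)^2$ [2, 7]. The exponent $1/3$ is familiar from return probabilities on Galton–Watson trees [8, 10].

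Our proof borrows several ideas. The decomposition into islands and an ocean is adapted from Virág [13]. That only connected sets need to expand is an observation of Fountoulakis and Reed [7]. Starr's maximal inequality [12] is used as by Basu, Hermon and Peres [14]. Encoding a vertex set by the tree edges it cuts also appears in [11, Lemma 2.8]. To obtain the sharp constant, we combine these with a comparison of reversible chains in which traps are removed one depth at a time.

## 4. Discussion and open questions

The walk length has two distinct scales. Beyond $\tau_T$, a single walk on the $\mathbf{ACL}$ graph mixes. Only beyond $\lambda_T^*$ does the graph as a whole lose all trace of the walks. These statements are asymptotic and involve $\log\log T$, so they should not be read as numerical approximations for small networks. Three questions remain open.

*1)* Is the exponent in Theorem 3.2(2) exact? If so, $\lambda_T^*(1-\log N_T/\log T)^3$ is a ratio-consistent estimator of $\lambda_T=c\lambda_T^*$ for $0<c<1$. We prove only the lower bound on $N_T$.

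*2)* What is the width of the critical window, and is there a nontrivial limiting likelihood ratio inside it?

*3)* What are the thresholds for the simple-graph model and the uniform model $\mathbf{RW}_{\rm U}$ of [3], each tested against its own limit as $\lambda\to\infty$? Our proofs cover size-biased multigraphs only.

## Appendix A. Proofs

For a vertex set $S$, let $\mathrm{vol}(S)$ be the sum of its degrees and $\partial S$ the set of edges with exactly one end in $S$. The number of edges between disjoint sets $S$ and $S'$ is $e(S,S')$. We write $\mathcal E(f):=\sum(f(x)-f(y))^2$, where the sum runs over edges $xy$.

The initial edge and the edges inserted by vertex steps form a spanning tree, the **birth tree**. A step **touches** $S$ if its edge has an end in $S$. Since $V$ and $V'$ both have law $\pi$, this has conditional probability between $\pi(S)$ and $\gamma\pi(S)$ in either model.

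### A.1. Proof of Proposition 3.1

Every cut edge belongs to the birth tree. Suppose step $s\ge2$ is a vertex step, and let $S$ consist of the new vertex and its descendants. If the edge of step $s$ is counted by $N_T$, then the first edge step that touches $S$ has both ends in $S$.

Before that step, $S$ is a pendant tree. While it has $k$ vertices, $\pi(S)\le k/s$. Given that a step touches $S$, it is a vertex step with probability at most $\alpha$, and an edge step inside $S$ with probability at most $\pi(S)$. The edge of step $s$ is therefore counted with probability at most
$$\sum_{k\ge1}\alpha^{k-1}\frac ks=\frac{1}{(1-\alpha)^2s}.$$
Sum over $2\le s\le T$, and add one for the initial edge. ∎

### A.2. Construction of traps

Fix $a>0$, and set
$$n:=\Bigl\lfloor\frac{\sqrt a\log T}{2I}\Bigr\rfloor,\qquad \ell:=\Bigl\lfloor\frac{\sqrt a\log T}{2\log\log T}\Bigr\rfloor,\qquad\text{so that}\qquad 2\ell(n-\ell)=(a+o(1))\tau_T .$$
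A **trap** is a set of $n$ vertices with a single boundary edge that induces a tree of the following form. There is a path $u_1,\dots,u_\ell$, with the boundary edge at $u_1$, and all other vertices lie beyond $u_\ell$. A **closed trap** is a trap with one additional edge inside.

Given a trap, let $\psi(u_i)=i/\ell$, let $\psi=1$ beyond $u_\ell$, and let $\psi=0$ outside the trap. Then
$$\mathcal E(\psi)=\frac1\ell\qquad\text{and}\qquad\sum_x\deg(x)\psi(x)^2\ge2(n-\ell).\tag{1}$$

**Lemma 1.**

1. *Under $\mathbf{RW}_{\rm SB}(\alpha,\Lambda_T)$, let $q:=\mathbb E[e^{-\Lambda_T/(2\ell(n-\ell))}]$. If $qT^{1-\sqrt a}\ge T^\eta$ for a fixed $\eta>0$, then $G_T$ contains at least $T^{\eta-o(1)}$ disjoint closed traps with high probability.*
2. *Under $\mathbf{ACL}(\alpha)$, if $a<1$, then $G_T$ contains a trap with high probability.*

*Proof.* We prove part 1 in four steps.

*Step 1: Closing a trap.* Let $S$ be a trap in $G_r$, let $W_S$ be the restriction of $W$ to $S$, and let $\langle\cdot,\cdot\rangle$ be the degree-weighted inner product. On $S$, we have $W_S1\ge\frac12$ and $0\le\psi\le1$. Jensen's inequality for the spectral measure of $\psi$, together with (1), gives
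$$\langle1,e^{-s(\mathrm{Id}-W_S)}W_S1\rangle\ge\tfrac12\langle\psi,e^{-s(\mathrm{Id}-W_S)}\psi\rangle\ge\tfrac12\langle\psi,\psi\rangle e^{-s\mathcal E(\psi)/\langle\psi,\psi\rangle}\ge e^{-s/(2\ell(n-\ell))}.$$
Step $r+1$ hence inserts an edge inside $S$ with probability at least $(1-\alpha)q/2r$, whatever the rest of the graph.

*Step 2: Clusters.* Let $L_r$ be the number of leaves of $G_r$. Then $\mathbb E[L_{r+1}\mid G_1,\dots,G_r]\ge(1-1/r)L_r+\alpha$. Thus $(r-1)L_r-\alpha r(r-1)/2$ is a submartingale with increments $O(r)$. Put $t_0:=\lceil T/\log T\rceil$. By Azuma's inequality, $L_{t_0}\ge\alpha t_0/4$ with high probability. Condition on such a graph $G_{t_0}$.

Each of its leaves starts a *cluster*, and a new vertex joins the cluster of its parent, if there is one. Clusters are disjoint. A step touching a cluster with $k$ vertices is *admissible* if it

- attaches a vertex to the newest vertex of the cluster, when $k<\ell$;
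- attaches a vertex to the $\ell$-th vertex or one of its descendants, when $\ell\le k<n$;
- inserts the first additional edge inside the cluster, when $k=n$.

Any other touch kills the cluster. After $j$ admissible touches, the volume is $2j+1$. After $n$ of them, the cluster is a closed trap.

Define a *reference chain* for a single cluster. At step $r+1$, a cluster of volume $v$ is untouched with probability $1-\gamma v/2r$. It receives an admissible vertex at $u$ with probability $\alpha\deg(u)/2r$. If it is a trap, it is closed with probability $(1-\alpha)q/2r$. Otherwise, it is killed. In the actual model, each outcome other than killing has at least its reference probability.

*Step 3: The reference chain.* Let $p$ be the probability that the reference cluster is a closed trap at time $T$. The volumes along admissible sequences are deterministic, so $p=p'p''$, with factors as follows.

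The factor $p'$ is the probability that $n$ successive touches are admissible:
$$p'=\Bigl(\frac\alpha\gamma\Bigr)^{n-1}\frac{\prod_{j=1}^{n-\ell}(2j-1)}{\prod_{k=1}^{n-1}(2k-1)}\cdot\frac{(1-\alpha)q}{\gamma(2n-1)}\ \ge\ \frac{1-\alpha}{\gamma}\,q\,e^{-In}(2n)^{-\ell}=qT^{-\sqrt a-o(1)} .$$

The factor $p''$ is the probability that a counter, started at $0$ and moving from $j$ to $j+1$ at step $r+1$ with probability $\gamma(2j+1)/2r$, ends at $n$. Use $1-x\ge e^{-x-x^2}$ for small $x\geq 0$, and $\sum_{r\ge t_0}(n/r)^2=o(1)$. The probability of moving exactly at $t_0\le r_1<\dots<r_n<T$ is then at least
$$(1-o(1))\Bigl(\frac{t_0}{T}\Bigr)^{\gamma/2}\prod_{k=1}^n\bigl(k-\tfrac12\bigr)\mu(r_k),\qquad\text{where }\mu(r):=\frac{\gamma r^{\gamma-1}}{T^\gamma}.$$
We have $\mu\le2/T$ and $\sum_{t_0\le r<T}\mu(r)=1-O((\log T)^{-\gamma})$. Since $\gamma>1$, the sum of $\prod_k\mu(r_k)$ over increasing tuples is at least $(1-o(1))/n!$. Also, $\prod_k(k-\frac12)\ge n!/2n$. Hence $p''\ge T^{-o(1)}$, and $p\ge qT^{-\sqrt a-o(1)}$.

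*Step 4: Concentration.* For each cluster $i$, define $M_i(r)$ as a product of two factors. The first is the reference probability of being a closed trap at time $T$, starting from the state of the cluster at time $r$. The second is the product, over steps so far, of the ratio of the reference probability to the actual conditional probability of the cluster's outcome. Set $M_i=0$ once the cluster is killed.

Then $M_i$ is a martingale with values in $[0,1]$ and initial value $p$. Let $Y_r:=\sum_iM_i(r)$. We have $Y_{t_0}\ge T^{\eta-o(1)}$, and at least $Y_T$ clusters are closed traps at time $T$.

Let $M_i'(r)\in[0,1]$ be the value that $M_i(r+1)$ takes if cluster $i$ is untouched. It is known at time $r$, and $M_i'(r)\le2M_i(r)$. A step touches at most two clusters, so
$$\mathrm{Var}(Y_T)\le2\sum_i\sum_{r=t_0}^{T-1}\mathbb E\bigl[\mathbf 1\{\text{step }r+1\text{ touches }i\}\,(M_i(r+1)+M_i'(r))\bigr].$$
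In the first term, $M_i(r+1)$ can be replaced by $M_i(T)$, which vanishes unless there are exactly $n$ touches. That term therefore sums over $r$ to $np$. The second sums to at most $2p\sum_r(2n+1)/r$. Thus $\mathrm{Var}(Y_T)=O((\log T)^2Y_{t_0})$, and Chebyshev's inequality proves part 1.

For part 2, omit the closing step. The same argument, with $n-1$ touches, yields at least $T^{1-\sqrt a-o(1)}$ traps. ∎

### A.3. Proof of Theorem 3.5

In this section, the model is $\mathbf{ACL}(\alpha)$ and $t$ is large. Put $\varphi:=(\log t)^{-1/10}$. A nonempty vertex set $S$ of $G_t$ is a **bottleneck** if
$$\mathrm{vol}(S)\le3t/2\qquad\text{and}\qquad|\partial S|\le\varphi\,\mathrm{vol}(S).$$
Lemmas 2–4 describe the bottlenecks. Lemmas 5 and 6 deduce mixing estimates.

#### Counting bottlenecks

The **pieces** of $S$ are its components in the birth tree. Let $S_s$ be the set of vertices of $S$ present at time $s$. A **schedule** for $S$ consists of $S_1$ and three disjoint sets of steps:

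- $R$, the steps that create a vertex in $S$ with parent outside $S$;
- $O$, the steps that create a vertex outside $S$ with parent in $S$;
- $M$, a chosen set of edge steps with both ends in $S$.

All other steps are *ordinary*. Conversely, a deterministic schedule defines an adapted sequence $(S_s)$: a new vertex joins the side of its parent at ordinary steps, and the prescribed side at steps in $R\cup O$. Given $v$, the schedule is *realized* up to time $s$ if the steps in $R\cup O\cup M$ have so far been of the prescribed kind, and $\mathrm{vol}(S_s)\le v$.

**Lemma 2.** *Let $\Phi_s\ge0$ be a function of $(G_1,\dots,G_s,S_s)$, and let $C\ge1$ be a constant with $\Phi_1\le C$. Suppose that, while a schedule is realized, $\Phi$ does not increase in conditional expectation at ordinary steps, and grows by at most a factor $C$ at other steps. Then*
$$\mathbb E\Bigl[\sum_S\Phi_t(S)\Bigr]\le t\,e^{o(1)v},$$
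*where the sum is over connected bottlenecks of volume $v$, and $o(1)$ is uniform in $v$. If $v\ge t/\log t$, the bound also holds for the sum over all bottlenecks of volume $v$.*

*Proof.* Put $b:=\varphi v$. We may assume $b\ge1$, since otherwise the sum is empty.

A connected bottleneck has $r\le b$ pieces, born at times $s_1<\dots<s_r$. Choose $M=\{m_2<\dots<m_r\}$ so that its edges join the pieces into a tree. The first $k-1$ of these edges meet at least $k$ pieces, so $s_k<m_k$.

A step $s\in O$ is realized with conditional probability at most $v/s$. The step $m_k$ is realized with conditional probability at most $(v/m_k)^2\le(v/m_k)(v/s_k)$. For each fixed schedule of this form,
$$\mathbb E[\Phi_t;\ \text{realized}]\le C^{3b+1}\prod_{s\in O}\frac vs\ \prod_{k=2}^r\frac v{m_k}\ \prod_{k=2}^r\frac v{s_k}.$$
There are at most $t+2$ choices of $(S_1,s_1)$. Summing any one of the three products over its index set gives at most
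$$\sum_{j\le b}\frac{(v\log t)^j}{j!}\le\Bigl(\frac{e\log t}{\varphi}\Bigr)^{\varphi v}=e^{o(1)v}.$$
A schedule determines $S$, so the first claim follows.

For the second claim, take $M=\emptyset$. There are at most $4(et/b)^{2b}=e^{o(1)v}$ schedules, and each contributes at most $C^{2b+1}$. ∎

**Lemma 3.** *There is a constant $C_0$ such that the following event $\mathcal A_t$ has probability at least $1-t^{-2}$: every bottleneck has volume at most $t/\log t$, and every connected bottleneck has volume at most $L:=C_0\log t$.*

*Proof.* Let $v_s^-$ be the smaller of the volumes of $S_s$ and its complement. Let $k_s$ be the number of edges in $\partial S_s$ inserted by edge steps. Define
$$\Phi_s:=\xi^{v_s^-}2^{-k_s},\qquad\text{where }\xi:=\bigl(1+\tfrac{1-\alpha}{4}\bigr)^{1/2}.$$
Put $p=v_s^-/2s\le\frac12$. An ordinary step touches the smaller side with probability at most $2p$. Only then can $v_s^-$ increase, and it does so by at most two. The count $k_s$ increases with probability $2(1-\alpha)p(1-p)\ge(1-\alpha)p$. The expected value of $\Phi_{s+1}/\Phi_s$ is thus at most
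$$1+2p(\xi^2-1)-\tfrac12(1-\alpha)p=1 .$$
At other steps, the ratio is at most $\xi^2$.

A bottleneck of volume $v$ has $\Phi_t\ge\xi^{v/3}2^{-\varphi v}$. In both cases of Lemma 2, the expected number of such sets is therefore at most $t\xi^{-v/4}$. Sum over $v>L$, respectively $v>t/\log t$. ∎

On $\mathcal A_t$, choose a set $B$ that maximizes $\varphi\,\mathrm{vol}(S)-|\partial S|$ among all sets of volume at most $3t/2$, the empty set included. Its components in $G_t$ are the **islands**, and its complement $\Omega$ is the **ocean**. Off $\mathcal A_t$, we declare that there are no islands.

The objective is additive over components, so $B$ (if nonempty) and all islands are bottlenecks. Hence $\mathrm{vol}(B)\le t/\log t$, and each island has volume at most $L$. Comparing $B$ with $B\cup S$ shows that
$$e(S,\Omega\setminus S)\ge\varphi\,\mathrm{vol}(S)\qquad\text{for all }S\subseteq\Omega\text{ with }\mathrm{vol}(S)\le t .$$
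Apply this to the level sets of $f^2$ within $\Omega$ and use Cauchy–Schwarz, as in the proof of Cheeger's inequality. The result is
$$\sum_{y\in\Omega}\deg(y)f(y)^2\le\frac{2}{\varphi^2}\,\mathcal E(f)\qquad\text{if }f\ge0\text{ and }\mathrm{vol}\{f>0\}\le t.\tag{2}$$

The **depth** $h(S)$ of an island is the expected exit time of the walk from $S$, maximized over starting vertices.

**Lemma 4.** *For fixed $a>0$, the expected number of islands of depth greater than $a\tau_t$ is at most $t^{1-\min\{\sqrt a,\,5/4\}+o(1)}$.*

*Proof.* Call a vertex *early* if it is born by time $(\log t)^3$. A vertex of degree $d$ gains an edge at step $s+1$ with probability at least $d/2s$. In expectation, this multiplies $1/d$ by at most $1-1/(4s)$. By Markov's inequality, the expected number of early vertices of degree at most $L$ in $G_t$ is at most $t^{-1/4+o(1)}$. Islands are disjoint, so this also bounds the expected number of islands that contain an early vertex.

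For the remaining islands, we use Lemma 2 with $v\le L$. Fix $\xi\in(1,\gamma/\alpha)$, and then $\eta\in(0,\frac12)$ such that
$$\alpha(\xi-1)<2(1-\alpha)(1-2\eta).$$
Put $w:=\log t/(\log\log t)^2$. For $u\in S$, let $|u|$ be its distance in the birth tree from the oldest vertex of its piece. Let $n_s$ be the number of edges inside $S_s$, let $k_s$ be as above, and define
$$\Phi_s:=\xi^{n_s}\,\eta^{k_s}\,H_s\,\mathrm{vol}(S_s)^{-(1+w)/2},\qquad H_s:=\sum_{u\in S_s}\deg(u)\,w^{|u|}.$$
Set $\Phi_s=1$ if $S_s$ is empty, and $\Phi_s=0$ if it contains an early vertex.

In all other cases, $p:=\pi(S_s)\le L/(\log t)^3=o(1)$. An ordinary step changes $\Phi$ in one of three ways.

- With probability $\alpha p$, it attaches a vertex to $S_s$. On average, $H_s$ is then multiplied by $1+(1+w)/\mathrm{vol}(S_s)$, which is at most $(1+2/\mathrm{vol}(S_s))^{(1+w)/2}$. Hence $\Phi$ is multiplied by at most $\xi$ on average.
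- With probability $2(1-\alpha)p(1-p)$, it inserts a boundary edge. The factor is at most $2\eta$.
- With probability at most $p^2$, it inserts an edge inside $S_s$. The factor is at most $3\xi$.

The expected relative change is at most
$$p\bigl[\alpha(\xi-1)-2(1-\alpha)(1-p)(1-2\eta)+3\xi p\bigr]\le0 .$$
At other steps, the factor is at most $3\xi$. By Lemma 2, the sum of $\Phi_t(S)$ over all islands has expectation at most $t^{1+o(1)}$.

Now let $S$ be an island of volume $v$ with no early vertex, and let $\ell:=\max_{u\in S}|u|$. Every vertex of $S$ is within distance $\ell+1$ of $S^c$. Started at $x$, the expected time spent at $y$ before exit is at most $\deg(y)$ times the effective resistance between $x$ and $S^c$. Thus $h(S)\le v(\ell+1)$.

Moreover, $n_t\ge(1-\varphi)v/2$, $k_t\le\varphi v$, $H_t\ge w^\ell$, and $v^{(1+w)/2}=t^{o(1)}$. It follows that
$$\log\Phi_t(S)\ge\frac v2\log\xi+\frac{h(S)}v\log w-o(\log t)\ge\sqrt{2h(S)\log\xi\,\log w}-o(\log t).$$
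If $h(S)>a\tau_t$, the right-hand side is at least $\bigl(\sqrt{a(\log\xi)/I}-o(1)\bigr)\log t$. Letting $\xi\uparrow\gamma/\alpha$ completes the proof. ∎

#### Mixing from the ocean

The next two lemmas are deterministic statements about graphs in $\mathcal A_t$, and their error terms are uniform over such graphs.

**Lemma 5.** *With $m:=(\log t)^{3/2}$, we have $\max_{x\in\Omega}\|Q_m(x,\cdot)-\pi\|_{\rm TV}=o(1)$.*

*Proof.* Start the continuous-time walk at $x\in\Omega$. Let $\nu$ be its law at an independent exponential time $\zeta$ of mean $m_0:=(\log t)^{7/5}$. Define $g(y):=m_0\nu(y)/\deg(y)$. The resolvent equation reads
$$\sum_{z\sim y}\bigl(g(y)-g(z)\bigr)=\mathbf 1\{y=x\}-\nu(y),\tag{3}$$
with neighbors counted according to multiplicity.

Sum (3) over a component of a proper superlevel set of $g$. The left-hand side is positive, so the component contains $x$. Consequently, superlevel sets are connected, and $g$ is maximal at $x$. The drops of $g$ along the boundary edges of a superlevel set add up to at most one.

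For $0<v\le2t$, let $u(v):=\max\{u:\mathrm{vol}\{g\ge u\}\ge v\}$, and put $f:=(g-u(t))_+$. The support of $f$ has volume less than $t$. Multiplying (3) by $f(y)$ and summing gives $\mathcal E(f)\le f(x)$. Since $x\in\Omega$, inequality (2) yields
$$\max f=f(x)\le2/\varphi^2 .$$

Suppose that $v>L$ and $u(v)>u(t)$. Then $S=\{g\ge u(v)\}$ is connected, with volume in $[v,t)$, so $|\partial S|>\varphi v$. Along at least half of its boundary edges, $g$ drops by at most $2/(\varphi v)$. The outer endpoints of these edges have volume at least $\varphi v/2$. Therefore,
$$u\bigl((1+\varphi/2)v\bigr)\ge u(v)-\frac{2}{\varphi v}.$$
Iteration gives $u(v)-u(t)\le6/(\varphi^2v)$, and hence
$$\sum_y\deg(y)f(y)=\int_0^t\bigl(u(v)-u(t)\bigr)\,dv\le\frac{2L+6\log t}{\varphi^2}=o(m_0).$$
Also, $t\,u(t)\le\sum_y\deg(y)g(y)=m_0$. Thus $\nu$ is bounded by $2\pi$ plus a measure of total mass $o(1)$.

It remains to pass from the random time $\zeta$ to the fixed time $m$. For a vertex set $A$, define
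$$F:=Q_{m/2}(\mathbf 1_A-\pi(A))\qquad\text{and}\qquad F^*:=\sup_{r\ge0}|Q_rF|\le1 .$$
The spectral theorem gives $\mathcal E(F)/2t\le\sup_{\sigma\ge0}\sigma e^{-m\sigma}\le1/m$. Let $\theta$ be a $\pi$-median of $F$, and apply (2) to $(F-\theta)_+$ and $(F-\theta)_-$. Since $\pi(F)=0$ and $|F-\theta|\le1$,
$$\|F\|_{L^2(\pi)}^2\le\|F-\theta\|_{L^2(\pi)}^2\le\frac{2}{\varphi^2m}+\pi(B)=o(1).$$

Starr's inequality [12; 14, Theorem 2.3] states that $\|\sup_{k\geq 0}|\mathcal K^{2k}F|\|_{L^2(\pi)}\le2\|F\|_{L^2(\pi)}$ for every irreducible $\pi$-reversible Markov kernel $\mathcal K$. Taking $\mathcal K=Q_{2^{-j}}$ and $j\to\infty$ shows that $\|F^*\|_{L^2(\pi)}=o(1)$. By the Markov property at $\zeta$,
$$|Q_m(x,A)-\pi(A)|\le\mathbb P(\zeta>m/2)+\nu(F^*)\le2\pi(F^*)+o(1)=o(1).\qquad∎$$

#### Removing traps

Fix $\delta\in(0,1)$, and put $\kappa:=1/(\delta\tau_t)$. For a union $U$ of islands, let $Q^U_s$ be the semigroup with generator $W-\mathrm{Id}+\kappa J_U$, where
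$$J_Uf(x):=\sum_y\pi(y)\bigl(\mathbf 1_U(x)+\mathbf 1_U(y)\bigr)\bigl(f(y)-f(x)\bigr).$$
This chain makes two kinds of additional jumps. While in $U$, it jumps to a sample from $\pi$ at rate $\kappa$. From every vertex, it jumps to a sample from $\pi(\cdot\mid U)$ at rate $\kappa\pi(U)$. The second kind makes the chain reversible with respect to $\pi$.

**Lemma 6.** *Let $h\in[\delta\tau_t,3\tau_t]$, and suppose $U$ contains all islands of depth greater than $h$. For large $t$,*
$$\max_x\|Q_s^U(x,\cdot)-\pi\|_{\rm TV}\le\frac4\delta\,e^{-(1-\delta)s/h}\qquad\text{for all }s\ge0 .$$

*Proof.* Write $d(s,x):=\|Q_s^U(x,\cdot)-\pi\|_{\rm TV}$ and $\beta:=(1-\delta)/h$. Fix a finite horizon $s_0$, and let $Z:=\sup_{s\le s_0}\max_xe^{\beta s}d(s,x)<\infty$.

First, let $x\in\Omega$. Additional jumps occur at rate at most $2\kappa=o(1/m)$, so $d(m,x)=o(1)$ by Lemma 5. For $s\ge m$,
$$d(s,x)\le\sum_y|Q_m^U(x,y)-\pi(y)|\,d(s-m,y).$$
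Since $\beta m=o(1)$, we obtain
$$e^{\beta s}d(s,x)\le2+o(1)Z\qquad\text{for }x\in\Omega,\ s\le s_0.\tag{4}$$

Next, let $x$ lie in an island. Let $\rho$ be the first time the chain leaves that island or makes an additional jump. From every vertex of the island, $\mathbb E[\rho]\le h$. Indeed, either the island has depth at most $h$, or it lies in $U$ and $1/\kappa\le h$. Iterating the Markov property gives $\mathbb E[\rho^k]\le k!\,h^k$ (Khas'minskii's lemma), so $\mathbb E[e^{\beta\rho}]\le1/\delta$.

At time $\rho$, there are three possibilities. A step of the walk leads into $\Omega$, where (4) applies. A jump of the first kind makes the chain exactly stationary. A jump of the second kind has weight
$$\mathbb E[e^{\beta\rho};\text{ second kind}]=\kappa\pi(U)\,\mathbb E\int_0^\rho e^{\beta r}dr\le\frac{\kappa h\,\pi(B)}{\delta}=o(1).$$
On $\{\rho>s\}$, use $e^{\beta s}\le e^{\beta\rho}$. The strong Markov property then yields
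$$e^{\beta s}d(s,x)\le\delta^{-1}\bigl(2+o(1)Z\bigr)+o(1)Z .$$
Thus $Z\le2/\delta+o(1)Z$, with $o(1)$ independent of $s_0$. ∎

*Proof of Theorem 3.5.* **Part 1.** By Lemmas 3 and 4, with high probability $\mathcal A_t$ holds and no island has depth greater than $(1+\delta)\tau_t$. Lemma 6 with $U=\emptyset$ gives the exponential bound, and hence $t_{\rm rel}\le\frac{1+\delta}{1-\delta}\tau_t$.

Conversely, for each $a<1$, Lemma 1 provides a trap with high probability. Its stationary mass is $o(1)$. Using $\psi$ from (1) as a test function gives $t_{\rm rel}\ge(a-o(1))\tau_t$.

**Part 2.** Work on $\mathcal A_t$, whose complement contributes at most $t^{-2}$. For a matrix $A$, define
$$\|A\|:=\max_x\sum_y|A(x,y)|\qquad\text{and}\qquad[A]:=\sum_{x,y}\pi(x)|A(x,y)| .$$
If $A$ is self-adjoint in $L^2(\pi)$, then $\sum_x\pi(x)|A(x,y)|\le\pi(y)\|A\|$. For all matrices $J$ and $A'$, this gives
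$$[AJA']\le\|A\|\,[J]\,\|A'\|.\tag{5}$$
Let $\Pi$ be the matrix whose rows all equal $\pi$. Then $2\Delta_t(s)=[Q_s-\Pi]$. Moreover, $[J_U]\le4\pi(U)$ and $J_U\Pi=\Pi J_U=0$.

Put $k:=\lceil2/\delta\rceil$. For $1\le j\le k$, let $U_j$ be the union of the islands of depth greater than $j\delta\tau_t$, and let $U_{k+1}:=\emptyset$. Abbreviate $Q^j:=Q^{U_j}$, so that $Q^{k+1}=Q$. Duhamel's formula gives
$$Q_s^j-Q_s^{j+1}=\kappa\int_0^s(Q_{s-r}^{j+1}-\Pi)\,J_{U_j\setminus U_{j+1}}\,(Q_r^j-\Pi)\,dr .$$
Set $s=c\lambda_t^*$ and $b:=\frac4{27}c(1-\delta)$, and note that $\kappa s=O(\log t)$. Sum over $j$, and apply (5) and Lemma 6. For $j=k$, simply bound both operator norms by $2$. With a constant $C=C(c,\delta)$, we obtain
$$\Delta_t(s)\le C\log t\,\Bigl(t^{-b/\delta}+\sum_{j=1}^{k-1}\pi(U_j)\,t^{-b/((j+1)\delta)}+\pi(U_k)\Bigr).$$

Islands have volume at most $L$, so Lemma 4 gives $\mathbb E[\pi(U_j)]\le t^{-\min\{\sqrt{j\delta},\,5/4\}+o(1)}$. Furthermore, $\sqrt{k\delta}>5/4$, and for every $j\ge0$,
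$$\sqrt{j\delta}+\frac b{(j+1)\delta}\ \ge\ \min_{a>0}\Bigl(\sqrt a+\frac ba\Bigr)-\sqrt\delta=\bigl((1-\delta)c\bigr)^{1/3}-\sqrt\delta .$$
Take expectations, and let $\delta\downarrow0$. ∎

### A.4. Proofs of Theorems 3.2 and 3.3 and Corollary 3.4

Write $\Gamma:=(\Lambda_T/\lambda_T^*)^{1/3}$, so that $D_T=\mathbb E[T^{1-\Gamma}]$.

*Proof of Theorem 3.3.* **Part 1.** We may assume $\varepsilon<1$. Let $\bar\Delta_t(s)$ be the expectation of $\Delta_t(s)$ under $\mathbf{ACL}(\alpha)$.

Given $\Lambda_T=s$, an edge step of the random walk model selects the pair $(x,y)$ with probability $\pi(x)(Q_sW)(x,y)$. Since $W$ contracts total variation, this law is within $\Delta_t(s)$ of $\pi\otimes\pi$. Couple the two models step by step. The distance between the laws of their histories is then at most
$$\sum_{t<T}\mathbb E[\bar\Delta_t(\Lambda_T)].\tag{6}$$

First, consider $t\le T^{\varepsilon/2}$. We have $\mathbb P(\Gamma\le1)\le D_T\le T^{-\varepsilon}$, so these terms contribute at most
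$$T^{-\varepsilon/2}+\sum_{t\le T^{\varepsilon/2}}\bar\Delta_t(\lambda_T^*).$$
For fixed $t$, the summand tends to zero as $T\to\infty$. For all sufficiently large $t$ in this range, $\lambda_T^*\ge8\lambda_t^*$, so the summand is at most $t^{-5/4+o(1)}$ by Theorem 3.5. The sum tends to zero by dominated convergence.

Next, consider $T^{\varepsilon/2}<t<T$. The bound in Theorem 3.5(2) is uniform in $c\ge0$, by monotonicity of $\bar\Delta_t$ and a finite grid in $[0,(5/4)^3]$. In this range, $\log\log t\sim\log\log T$, and hence
$$(\Lambda_T/\lambda_t^*)^{1/3}\log t=(1+o(1))\,\Gamma\log T .$$
It follows that $\bar\Delta_t(\Lambda_T)\le T^{o(1)}(T^{-\Gamma}+t^{-5/4})$, uniformly in $t$ and $\Gamma$. These terms contribute at most $T^{o(1)}(D_T+T^{-\varepsilon/8})=o(1)$ to (6).

**Part 2.** We may assume $\varepsilon'>0$. Fix $0<\delta<\varepsilon-\varepsilon'$. The event $\{\Gamma>1\}$ contributes at most $1$ to $D_T$. Hence, for some $g=g_T$ in the finite set $\{\delta,2\delta,\dots,\lceil1/\delta\rceil\delta\}$,
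$$T^{1-g+\delta}\,\mathbb P(\Gamma\le g)\ge T^{\varepsilon-o(1)} .$$
Apply Lemma 1 with $\sqrt a=2g/3$. Since $g^3\lambda_T^*/(a\tau_T)=\frac g3\log T$,
$$qT^{1-\sqrt a}\ge\mathbb P(\Gamma\le g)\,T^{-g/3-o(1)}\,T^{1-2g/3}\ge T^{\varepsilon-\delta-o(1)} .$$
With high probability, there are thus at least $T^{\varepsilon'}$ disjoint closed traps. Each contains a cycle, and any other one supplies a cycle on the far side of its boundary edge. These boundary edges are distinct, and all are counted by $N_T$. ∎

*Proof of Theorem 3.2.* Here $D_T=T^{1-(\lambda_T/\lambda_T^*)^{1/3}}$, so Theorem 3.3 applies. The last assertion follows from Proposition 3.1 and Markov's inequality. ∎

*Proof of Corollary 3.4.* The variable $\Lambda_T$ is gamma distributed with shape $r$ and mean $T^\beta$. Both $\mathbb P(\Lambda_T\le1)$ and $\mathbb P(\Lambda_T\le8\lambda_T^*)$ therefore equal $T^{-\beta r+o(1)}$. Consequently,
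$$T^{1-\beta r-o(1)}\le D_T\le T^{1-\beta r+o(1)}+T^{-1},$$
and the claim follows from Theorem 3.3 and Proposition 3.1. ∎

## References

[1] W. Aiello, F. Chung and L. Lu. Random evolution in massive graphs. In *Handbook of Massive Data Sets*, Kluwer, 2002.

[2] I. Benjamini, G. Kozma and N. Wormald. The mixing time of the giant component of a random graph. *Random Structures Algorithms* 45, 2014.

[3] B. Bloem-Reddy and P. Orbanz. Random walk models of network formation and sequential Monte Carlo methods for graphs. *J. R. Stat. Soc. B* 80, 2018. arXiv:1612.06404.

[4] S. Bubeck, J. Ding, R. Eldan and M. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures Algorithms* 49, 2016.

[5] C. Cannings and J. Jordan. Random walk attachment graphs. *Electron. Commun. Probab.* 18, 2013.

[6] J. Engländer, G. Iacobelli, G. Pete and R. Ribeiro. Structural results for the Tree Builder Random Walk. arXiv:2311.18734.

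[7] N. Fountoulakis and B. Reed. Faster mixing and small bottlenecks. *Probab. Theory Related Fields* 137, 2007; and The evolution of the mixing rate of a simple random walk on the giant component of a random graph. *Random Structures Algorithms* 33, 2008.

[8] M. Heydenreich, P. Müller and S. Terveer. Return probability on Bienaymé–Galton–Watson trees and spectral asymptotics of sparse Erdős–Rényi random graphs. arXiv:2603.00344.

[9] M. Mihail, C. Papadimitriou and A. Saberi. On certain connectivity properties of the internet topology. *J. Comput. System Sci.* 72, 2006.

[10] D. Piau. Théorème central limite fonctionnel pour une marche au hasard en environnement aléatoire. *Ann. Probab.* 26, 1998.

[11] A. Sly and S. Yang. Cutoff for simple random walk on preferential attachment graphs. arXiv:2611.00717.

[12] N. Starr. Operator limit theorems. *Trans. Amer. Math. Soc.* 121, 1966.

[13] B. Virág. Anchored expansion and random walk. *Geom. Funct. Anal.* 10, 2000.

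[14] R. Basu, J. Hermon and Y. Peres. Characterization of cutoff for reversible Markov chains. *Ann. Probab.* 45, 2017. arXiv:1409.3250.
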